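# Doubly Logarithmic Convergence for Matrix Balancing by Capping Osborne's Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Osborne's algorithm is the standard method for balancing a matrix before computing its eigenvalues. Cai, Altschuler and Diakonikolas proved that it finds an $\epsilon$-balancing in $O(\epsilon^{-1}\log\kappa\cdot\min\{\epsilon^{-1},d\})$ cycles, where $\kappa$ measures the spread of the entries and $d$ is the diameter of the sparsity graph. We show that capping the size of each update, and periodically halving the cap, improves the dependence on $\kappa$ exponentially: $O(\epsilon^{-2}\log\log\kappa)$ cycles suffice. With a combinatorial warm start, $\kappa$ disappears altogether, and every balanceable $n\times n$ matrix with $m$ nonzeros is $\epsilon$-balanced in $O(m\epsilon^{-2}\log\log n)$ operations. We also improve the bound for the unmodified algorithm, showing that $O((d\log\kappa)^{2/3}\epsilon^{-4/3})$ cycles suffice. Both exponents are sharp for $d=1$, so the doubly logarithmic bounds are impossible without a modification.

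## 1 Introduction

In 1960, Osborne [11] observed that eigenvalue computations become more stable if the input is first conjugated by a diagonal matrix so that each row has the same norm as the corresponding column. This step is now routine in numerical software [12]. For the $\ell_1$ norm, to which every finite $\ell_p$ norm reduces, the task is as follows.

**Problem 1.** Given a nonnegative $n\times n$ matrix $A$ with zero diagonal and $\epsilon\in(0,1]$, find a positive diagonal matrix $D$ such that the row sums $r$ and column sums $c$ of $M=DAD^{-1}$ satisfy
$$\|r-c\|_1\le\epsilon\sum_{ij}M_{ij}.$$

Such a $D$ is an *$\epsilon$-balancing*. We assume throughout that $n\ge2$ and that $A$ is *balanceable*, meaning that the directed graph of its nonzero entries is strongly connected. Let $m$ be the number of edges of this graph, let $d$ be its diameter, and let $\kappa=\sum_{ij}A_{ij}/\min_{A_{ij}>0}A_{ij}$.

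Osborne's algorithm visits $j=1,\dots,n$ in turn and multiplies $D_{jj}$ by $\sqrt{c_j/r_j}$. One such *cycle* costs $O(m)$ operations. Ostrovsky, Rabani and Yousefi [13] gave the first polynomial bound on the number of cycles. Altschuler and Parrilo [1] obtained a near-linear runtime for random update indices, and Cai, Altschuler and Diakonikolas [2] matched it for the cyclic order. The main theorem of [2] bounds the number of cycles by
$$O(\epsilon^{-2}X),\qquad\text{where}\quad X:=\min\{1,\epsilon d\}\,\log\kappa. \tag{1}$$

In preconditioning, $\epsilon$ is a constant, and the factor $\log\kappa$ is all that separates (1) from linear time. This factor is always at least $\log m$, and it is much larger for badly scaled matrices.

### 1.1 Contribution

We replace $X$ in (1) by its logarithm. The *capped* algorithm (Algorithm 1) makes Osborne's updates, except that no update may change $\log D_{jj}$ by more than a cap. The cap is halved every $O(\epsilon^{-2})$ cycles. In asymptotic bounds, $\log\log x$ stands for $\log(2+\log x)$.

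**Theorem 1 (Main result).** *For every balanceable $A$ and $\epsilon\in(0,1]$, the capped algorithm finds an $\epsilon$-balancing in $O(\epsilon^{-2}\log(1+X))$ cycles. In particular, it uses $O(m\epsilon^{-2}\log\log\kappa)$ operations.*

This is never worse than (1), and it is asymptotically better whenever $X\to\infty$. A different starting point removes the dependence on the entries.

**Theorem 2 (No dependence on conditioning).** *After a deterministic warm start costing $O(m/\epsilon)$ operations, the capped algorithm finds an $\epsilon$-balancing in $O(\epsilon^{-2}\log\log n)$ cycles. The total cost is $O(m\epsilon^{-2}\log\log n)$ operations.*

Our third result strengthens (1) without changing the algorithm.

**Theorem 3 (Original algorithm).** *Osborne's original algorithm finds an $\epsilon$-balancing in*
$$O\left(\min\left\{\frac{\log\kappa}{\epsilon^2},\ \frac{d\log\kappa}{\epsilon},\ \frac{(d\log\kappa)^{2/3}}{\epsilon^{4/3}}\right\}\right)$$
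*cycles. Conversely, for all $\epsilon\le1/12$ and $L\ge128/\epsilon$, there is a matrix with $d=1$ and $\log\kappa\le L$ on which it needs $\Omega(L^{2/3}\epsilon^{-4/3})$ cycles.*

The first two terms are those of [2]. The third is the smallest when $1/\log\kappa<\epsilon d<\sqrt{\log\kappa}$. For constant $\epsilon$ and $d$, the worst case of the original algorithm is therefore $\Theta(\log^{2/3}\kappa)$ cycles, against $O(\log\log\kappa)$ with caps.

**Analysis overview.** The proof of (1) shows that the sum of the entries halves every $O(\epsilon^{-2})$ cycles until the algorithm stops. We show that a *distance* halves in that time: roughly, the distance in logarithmic coordinates to an approximate balancing. It starts at $O(\epsilon^{-1}\log\kappa)$ and only has to reach $O(\epsilon^{-1})$.

After many cycles with a fixed cap, each index is either nearly balanced or has moved at full speed in one direction throughout. Walks running from the indices that always fell to those that always rose have lost as much weight as possible. Any other heavy walk can be extended through nearly balanced indices until it is long or is of this kind. This bounds the weight of every walk, and longest-path potentials turn these bounds into a nearby approximate balancing.

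### 1.2 Further Related Work

**Other notions of balance.** For the $\ell_\infty$ norm, Schulman and Sinclair [16] analyze a variant of Osborne's algorithm that makes $O(n^3\log(n\rho/\epsilon))$ updates, where $\rho$ is the initial logarithmic imbalance. That bound is doubly logarithmic in the entries, but amounts to at least $n^2$ cycles. Ostrovsky, Rabani and Yousefi [14] give a polynomial-time variant that balances every index to relative accuracy $\epsilon$.

**Alternative algorithms.** Second-order methods [4] and almost-linear-time convex flow algorithms [3] solve balancing and scaling problems to high accuracy. They are preferable for very small $\epsilon$, but carry polylogarithmic or $m^{o(1)}$ overheads and depend on the magnitudes of the entries. For the related problem of matrix scaling, bounds independent of the entries are known with polynomially many passes over the input [5, 10].

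**Sources of the techniques.** Shrinking a step size geometrically is familiar from cost scaling [7], and $\ell_\infty$ trust regions are used in [4]. Our penalized objective is of the type used in Ekeland's variational principle [6]. The warm start truncates Karp's cycle-mean formula [8]. The idea of using combinatorial preprocessing to remove dependence on the entries appears in [10]. The proof of Theorem 3 was suggested by reflection coupling [9] and tug-of-war games [15], although it uses no results about them.

## 2 Preliminaries

**Notation.** For $u\in\mathbb R^n$, let $M(u)_{ij}=A_{ij}e^{u_i-u_j}$, with row sums $r_j(u)$ and column sums $c_j(u)$. Set
$$\varphi(u)=\sum_{ij}M(u)_{ij},\qquad \Phi=\log\varphi,\qquad \eta(u)=\frac{\|r(u)-c(u)\|_1}{\varphi(u)},\qquad g_j(u)=\frac12\log\frac{c_j(u)}{r_j(u)}.$$
Problem 1 asks for $\eta(u)\le\epsilon$, and Osborne's update adds $g_j(u)$ to $u_j$. Write $\operatorname{osc}(w)=\max_jw_j-\min_jw_j$ and $\Phi_*=\inf\Phi$.

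Walks are directed, may repeat edges, and may be empty. For a walk $P$ and a function $y$ on edges, $|P|$ is the number of edges of $P$ and $y(P)$ is the sum of $y$ along $P$, both counted with multiplicity.

**Known bounds.** The following estimates are standard [1].

**Lemma 1.** *We have $\Phi(0)-\Phi_*\le\log\kappa$. If $\Phi(u)\le\Phi(0)$, then $\operatorname{osc}(u)\le d\log\kappa$. In particular, $\Phi_*$ is attained.*

*Proof.* Scaling preserves the product of the entries along a closed walk, so some entry of $M(u)$ is at least the smallest nonzero entry of $A$. This gives the first claim. If $\varphi(u)\le\varphi(0)$, then $u_i-u_j\le\log\kappa$ on every edge $(i,j)$. Summing along shortest paths gives the second. The third follows by compactness, since $\Phi$ is invariant under adding constants. ∎

**Fact 1** ([2, Theorem 1 and Proposition 2]). *Osborne's algorithm finds an $\epsilon$-balancing (i) in $O(\epsilon^{-2}X)$ cycles when started at $0$, and (ii) in $O(\epsilon^{-2}(1+\Phi(u)-\Phi_*))$ cycles when started at any $u$.*

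**Capped updates.** An update *with cap $\gamma$* adds to $u_j$ the point of $[-\gamma,\gamma]$ nearest to $g_j(u)$. This step minimizes $r_je^t+c_je^{-t}$ over $|t|\le\gamma$, so it never increases $\varphi$. The target of the update,
$$\tau_j(u):=u_j+g_j(u)=\tfrac12\log\sum_iA_{ij}e^{u_i}-\tfrac12\log\sum_iA_{ji}e^{-u_i},$$
satisfies
$$|\tau_j(u)-\tau_j(u')|\le\|u-u'\|_\infty. \tag{2}$$

> **Algorithm 1 (Capped Osborne).** Let $h=\lceil6/\epsilon\rceil$ and $S=1+\lceil\log_2\max\{1,X\}\rceil$.
>
> - *Stage 0.* Starting from $u=0$, run $2h^2$ ordinary Osborne cycles.
> - *Stage $s=1,2,\dots$.* Run $2h^2$ cycles with cap $\gamma_s=\max\{2^{S-s},1\}/(2h)$.
>
> Before every cycle, return $u$ if $\eta(u)\le\epsilon$.

An upper estimate of $X$ within a factor of two works equally well. Two breadth-first searches from one vertex, forward and backward, provide such an estimate. We count exact real operations, including comparisons, logarithms and exponentials.

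## 3 Doubly Logarithmic Convergence of the Capped Algorithm

We measure progress with the penalized objective
$$\Psi(u)=\min_w\Big\{\Phi(u+w)+\frac{\operatorname{osc}(w)}h\Big\}.$$
The minimum is attained, because $\Phi$ is bounded below and both terms are invariant under adding constants to $w$. Subadditivity of $\operatorname{osc}$ gives
$$\Psi(u)\le\Psi(u')+\operatorname{osc}(u'-u)/h. \tag{3}$$
For $R,a\ge0$, call $u$ **$(R,a)$-close** if some $w$ satisfies
$$\operatorname{osc}(w)\le R\qquad\text{and}\qquad\Phi(u+w)+\operatorname{osc}(w)/h\le\Psi(u)+a.$$

### 3.1 Proof of Theorem 1

We begin by describing the state at the end of a stage.

**Lemma 2 (Saturation Lemma).** *Suppose $T$ cycles with cap $\gamma$ take $u$ to $u'$. If $g_j(u')>\gamma$, then $u'_j-u_j=T\gamma$. If $g_j(u')<-\gamma$, then $u'_j-u_j=-T\gamma$.*

*Proof.* Suppose some step of coordinate $j$ is less than $\gamma$, and let the last such step occur in cycle $t\in\{1,\dots,T\}$. That step either balances $j$ or is clipped at $-\gamma$, so $g_j\le0$ immediately after it. From then on, $u_j$ increases by exactly $(T-t)\gamma$, and every coordinate moves by at most $(T-t+1)\gamma$. By (2), $g_j=\tau_j-u_j$ ends at most $\gamma$. This proves the first claim, and the second is symmetric. ∎

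The next lemma concerns a single scaling $M=M(u')$. Given $\gamma>0$, let
$$V^+=\{j:g_j(u')>\gamma\},\qquad V^-=\{j:g_j(u')<-\gamma\}.$$
Call a walk *complete* if it has exactly $h$ edges, or if it has at most $h$ edges and runs from $V^-$ to $V^+$. The lemma converts a bound on complete walks into a bound on all short walks.

**Lemma 3 (Extension Lemma).** *Let $y$ be a real function on edges with $y(P)\le|P|-h$ for every complete walk $P$. Then there is a function $z\le y$ on edges such that*
$$\sum_fM_fe^{-z_f}\le9\sum_fM_fe^{-y_f},$$
*and $z(P)\le\gamma|P|(h-|P|)$ for every walk with $|P|\le h$.*

*Proof.* **Construction of $z$.** Define a substochastic matrix $Q$ indexed by edges. From $(i,j)$ with $j\notin V^+$, move to $(j,l)$ with probability $M_{jl}/r_j$. If $j\in V^+$, stop. Since $c_j\le e^{2\gamma}r_j$ outside $V^+$,
$$\sum_fM_fQ_{ff'}\le e^{2\gamma}M_{f'}\qquad\text{for every edge }f'.$$
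Put $\rho_f=e^{-y_f}$ and
$$\rho^+=\frac1h\sum_{s=1}^he^{-2\gamma s}Q^s\rho.$$
Then $\sum_fM_f\rho_f^+\le\sum_fM_f\rho_f$. Define $\rho^-$ in the same way from the backward chain, which moves from $(i,j)$ to $(l,i)$ with probability $M_{li}/c_i$ and stops if $i\in V^-$. It satisfies the same bound. Now set
$$z_f=-1-\log(\rho_f+\rho^+_f+\rho^-_f).$$
Then $z\le y-1$, and the first conclusion holds because $3e<9$.

**Every edge has a good continuation.** Run the forward chain from an edge $f$ until it stops or has made $h$ moves. Let $f_1,f_2,\dots$ be the new edges. Since $x_+\le e^x/2$ for all real $x$,
$$\mathbb E\sum_s\big(z_f+1-2\gamma s-y_{f_s}\big)_+\le\frac{e^{z_f+1}}2\sum_{s=1}^he^{-2\gamma s}(Q^s\rho)_f=\frac h2\,e^{z_f+1}\rho_f^+\le\frac h2.$$
Fix an outcome for which the sum is at most $h/2$. Every prefix $f_1,\dots,f_p$ of this continuation satisfies
$$\sum_{s=1}^p(y_{f_s}-1)\ge\sum_{s=1}^p(z_f-2\gamma s)-\frac h2. \tag{4}$$
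In the same way, $f$ has a backward continuation satisfying (4).

**Bounding short walks.** Let $B(k)=\gamma k(h-k)$. Choose $P$ to maximize $z(P)-B(|P|)$ among walks with at most $h$ edges, and suppose the maximum is positive. Then $k:=|P|\ge1$.

If $f$ is the first or last edge of $P$, comparison with the walk obtained by deleting $f$ gives $z_f\ge B(k)-B(k-1)$. Hence
$$z_f-2\gamma s\ge\Delta_s:=B(k+s)-B(k+s-1),$$
and $\Delta_s$ decreases in $s$.

Append the forward continuation of the last edge, stopping early if the total length reaches $h$. Then prepend the backward continuation of the first edge under the same rule. Say these add $p$ and $p'$ edges, and call the result $P'$. If $|P'|<h$, both chains stopped on their own, so $P'$ runs from $V^-$ to $V^+$. Thus $P'$ is complete in every case. By $y-1\ge z$ and (4),
$$
\begin{aligned}
y(P')-|P'|&\ge z(P)+\sum_{s=1}^p\Delta_s+\sum_{s=1}^{p'}\Delta_s-h\\
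&\ge z(P)+\sum_{s=1}^{p+p'}\Delta_s-h\\
&=z(P)-B(k)+B(|P'|)-h>-h.
\end{aligned}
$$
This contradicts the hypothesis. ∎

Together, the two lemmas show that one stage halves $R$ while adding only a constant to $a$.

**Proposition 1 (Halving).** *Let $u$ be $(R,a)$-close with $R\ge h$. Suppose $2h^2$ cycles with cap $\gamma=R/(2h^2)$ take $u$ to $u'$. Then $u'$ is $(R/2,a+3)$-close, and*
$$\Phi(u')-\Psi(u')\le a+3+\frac R{2h}. \tag{5}$$

*Proof.* Put $v=u'-u$ and $M=M(u')$. Then $\|v\|_\infty\le R$. By Lemma 2, $v=R$ on $V^+$ and $v=-R$ on $V^-$.

Let $w^0$ witness the closeness of $u$, let $w^1$ attain $\Psi(u')$, and write $\omega_i=\operatorname{osc}(w^i)$. Define a probability distribution $q$ on edges and a function $y$ by
$$q_f=\frac12\left(\frac{M(u+w^0)_f}{\varphi(u+w^0)}+\frac{M(u'+w^1)_f}{\varphi(u'+w^1)}\right),\qquad y_f=\log\frac{M_f}{2q_f}-\Psi(u')-a.$$
Note that $\sum_fM_fe^{-y_f}=2e^{\Psi(u')+a}$.

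Keeping only the second term of $q$, and using $\Phi(u'+w^1)=\Psi(u')-\omega_1/h$, gives $y_{ij}\le w^1_j-w^1_i-\omega_1/h$. Therefore
$$y(P)\le\omega_1(1-|P|/h)\qquad\text{for every walk }P. \tag{6}$$

Next, (3) gives
$$\Phi(u+w^0)\le\Psi(u)+a-\omega_0/h\le\Psi(u')+a+(2R-\omega_0)/h.$$
Since $u+w^0=u'+(w^0-v)$, keeping only the first term of $q$ yields
$$y_{ij}\le(w^0-v)_j-(w^0-v)_i+(2R-\omega_0)/h.$$
We have $2R-\omega_0\ge R\ge h$. So every walk from $V^-$ to $V^+$ with at most $h$ edges satisfies
$$y(P)\le-(2R-\omega_0)(1-|P|/h)\le|P|-h. \tag{7}$$

By (7), and by (6) for $|P|=h$, Lemma 3 applies. Since $18<e^3$, it gives $z\le y$ with
$$\sum_fM_fe^{-z_f}\le e^{\Psi(u')+a+3} \tag{8}$$
and $z(P)\le\gamma|P|(h-|P|)$ whenever $|P|\le h$. For single edges this gives $z_f\le\gamma h=R/(2h)$, which together with (8) proves (5).

It remains to prove closeness. If $\omega_1\le R/2$, then $w^1$ is a witness. Otherwise every walk satisfies
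$$z(P)\le\frac R2\Big(1-\frac{|P|}h\Big).$$
For $|P|\le h$ this holds because $\gamma h^2=R/2$. For $|P|>h$ it follows from (6), as $\omega_1>R/2$. Hence
$$w_j:=\sup\Big\{z(P)+\frac{R|P|}{2h}:P\text{ ends at }j\Big\}$$
lies in $[0,R/2]$. Appending an edge to a walk shows that $w_j\ge w_i+z_{ij}+R/(2h)$ for every edge $(i,j)$. By (8),
$$\varphi(u'+w)\le e^{-R/(2h)}\sum_fM_fe^{-z_f}\le e^{\Psi(u')+a+3-R/(2h)}.$$
Since $\operatorname{osc}(w)\le R/2$, the vector $w$ is the required witness. ∎

Once $\Phi-\Psi$ is small, a descent argument finishes the run.

**Lemma 4 (Capped Descent Lemma).** *If one cycle with cap $\gamma\le1/12$ takes $u$ to $u'$, then $\Phi(u')\le\Phi(u)-\gamma(\eta(u)-4\gamma)$.*

*Proof.* Let $\hat r_j,\hat c_j$ be the sums just before $j$ is updated. They are within a factor $e^{\pm\gamma}$ of $r_j(u),c_j(u)$. Thus
$$\sum_j|\hat r_j-\hat c_j|\ge\big(\eta(u)-2(e^\gamma-1)\big)\varphi(u),\qquad\sum_j(\hat r_j+\hat c_j)\le2e^\gamma\varphi(u).$$
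The update of $j$ does at least as well as the better of the steps $\pm\gamma$. It therefore decreases $\varphi$ by at least
$$|\hat r_j-\hat c_j|\sinh\gamma-(\hat r_j+\hat c_j)(\cosh\gamma-1).$$
Sum over $j$, and use $\sinh\gamma\ge\gamma$ and $2\gamma(e^\gamma-1)+2e^\gamma(\cosh\gamma-1)\le4\gamma^2$. This gives $\varphi(u')\le(1-\gamma\eta(u)+4\gamma^2)\varphi(u)$. Taking logarithms proves the claim. ∎

**Proposition 2.** *Let $S\ge1$ be any integer. If Stage 1 of Algorithm 1 starts at a $(2^{S-1}h,0)$-close point, then the algorithm stops within $6Sh^2$ further cycles.*

*Proof.* For $1\le s\le S$, apply Proposition 1 to Stage $s$ with $R=2^{S-s}h$ and $a=3(s-1)$. By (5), Stage $S$ ends at a point $u$ with $\Phi(u)-\Psi(u)\le3S+\frac12$.

From then on the cap is $1/(2h)\le1/12$. Suppose $K$ more cycles are executed, ending at $u'$. Each begins with $\eta>\epsilon\ge6/h$, so by Lemma 4 each decreases $\Phi$ by at least $2/h^2$. Also, $\operatorname{osc}(u'-u)\le K/h$. Hence
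$$\Psi(u)\le\Phi(u')+K/h^2\le\Phi(u)-K/h^2,$$
and $K\le(3S+\frac12)h^2$. The first $S$ capped stages take $2Sh^2$ cycles, so the total is at most $6Sh^2$. ∎

*Proof of Theorem 1.* By Fact 1(i), there is an absolute constant $c>0$ such that, if $X\le c$, the algorithm stops during Stage 0. It then uses $O(\epsilon^{-2}X)=O(\epsilon^{-2}\log(1+X))$ cycles.

Suppose $X>c$, so that $S=O(\log(1+X))$. Let Stage 0 end at $u$, and let $w$ attain $\Psi(u)$. Then
$$\Phi(u+w)+\operatorname{osc}(w)/h\le\Phi(u)\le\Phi(0).$$
Lemma 1 gives both $\operatorname{osc}(w)\le h\log\kappa$ and
$$\operatorname{osc}(w)\le\operatorname{osc}(u)+\operatorname{osc}(u+w)\le2d\log\kappa\le h\epsilon d\log\kappa.$$
So $\operatorname{osc}(w)\le hX\le2^{S-1}h$, and Proposition 2 applies. Each cycle, including its stopping test, costs $O(m)$ operations. ∎

### 3.2 Proof of Theorem 2

The conditioning entered the proof only through the initial closeness. We now compute a starting point whose closeness does not depend on $\kappa$.

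Let $H=2h$. For $0\le k\le H$, let $F_k(j)$ be the largest sum of $\log A_f$ over the edges of a walk of length $k$ ending at $j$. These values are finite, and they are computed in $O(mH)$ operations from
$$F_0=0,\qquad F_{k+1}(j)=\max_{i:A_{ij}>0}\{F_k(i)+\log A_{ij}\}.$$
Set
$$\lambda=\max_j\min_{0\le k<H}\frac{F_H(j)-F_k(j)}{H-k},\qquad u_j=\max_{0\le k<H}\{F_k(j)-k\lambda\}. \tag{9}$$
With $n$ in place of $H$, the first expression is Karp's formula [8].

**Lemma 5.** *The point $u$ in (9) is $(2h\log m,0)$-close.*

*Proof.* The definition of $\lambda$ gives $F_H(j)-H\lambda\le u_j$ for every $j$, with equality at an index $j_*$ attaining the outer maximum. Hence every edge $(i,j)$ satisfies
$$u_i+\log A_{ij}-\lambda\le\max_{1\le k\le H}\{F_k(j)-k\lambda\}\le u_j.$$
All entries of $M(u)$ are therefore at most $e^\lambda$, and $\Phi(u)\le\lambda+\log m$.

Let $P$ attain $F_H(j_*)$, and let $i_*$ be its first vertex. Since $u\ge0$,
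$$\sum_{f\in P}\log M(u)_f=F_H(j_*)+u_{i_*}-u_{j_*}\ge H\lambda.$$
For every $w$, it follows that
$$\Phi(u+w)\ge\frac1H\sum_{f\in P}\log M(u+w)_f\ge\lambda-\frac{\operatorname{osc}(w)}H\ge\Phi(u)-\log m-\frac{\operatorname{osc}(w)}{2h}.$$
If $w$ attains $\Psi(u)$, then also $\Phi(u+w)\le\Phi(u)-\operatorname{osc}(w)/h$. Together these give $\operatorname{osc}(w)\le2h\log m$. ∎

*Proof of Theorem 2.* Replace Stage 0 by (9), take $S=1+\lceil\log_2(2\log m)\rceil$, and apply Proposition 2. Since $m\le n^2$, we have $S=O(\log\log n)$. ∎

### 3.3 Discussion and extensions

Lemmas 2 and 4 use only that each index is updated once per cycle. The capped stages may therefore use any order, and may change it from cycle to cycle. The same holds for Stage 0 by [2, Corollary 1]. As in [1, 2], a proper coloring of the graph with $p$ colors then allows the updates of each cycle to be made in $p$ parallel rounds.

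## 4 A Sharper Runtime for the Original Algorithm

We now remove the caps and fix the order $1,\dots,n$. Let $u^t$ be the iterate after $t$ cycles. The next proposition shows that the early cycles reduce $\Phi$ much faster than the descent argument of [2] accounts for.

**Proposition 3.** *For all $u^0,w\in\mathbb R^n$ and every integer $T\ge1$,*
$$\Phi(u^T)\le\Phi(w)+\frac{6\|u^0-w\|_\infty}{\sqrt T}+\log6.$$

*Proof.* **An averaging operator.** Let $b_t=4^{-t}\binom{2t}t$ for $t\ge0$, and $b_t=0$ for $t<0$. On $t\ge0$ this sequence decreases to $0$, with generating function $b(x)=(1-x)^{-1/2}$. Also $b_t\ge1/(2\sqrt t)$ for $t\ge1$.

The numbers $\alpha_s=b_s-b_{s+1}$, $s\ge0$, form a probability distribution with generating function $\alpha(x)=(1-\sqrt{1-x})/x$. (It describes the first return time of simple random walk.) Direct computation gives
$$\alpha(x)\big(2-x\alpha(x)\big)=1,\qquad\alpha(x)b(x)=\frac{b(x)-1}x,\qquad b(x)^2=\frac1{1-x}. \tag{10}$$
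For a sequence $Y$ on $\mathbb Z$ that is constant on the negative integers, write $(\alpha Y)(t)=\sum_{s\ge0}\alpha_sY(t-s)$. The second identity says that $(\alpha b)(t)=b_{t+1}$ for $t\ge0$.

**The update equations.** Let $N=M(w)$ and $R=\|u^0-w\|_\infty$. Put $U_j(t)=u^t_j-w_j$ for $t\ge0$, and $U_j(t)=0$ for $t<0$. Let $\chi_{jk}$ be $1$ if $j>k$ and $0$ otherwise. For all integers $t$, define
$$C_k(t)=\sum_jN_{jk}e^{U_j(t-\chi_{jk})},\qquad W_k(t)=(\alpha U_k)(t-1),\qquad L_k=\log C_k-2U_k+W_k.$$
For $t\ge1$, let $\mu_j(t)$ be the common row and column sum of $j$ just after its update in cycle $t$. Then
$$\mu_j(t)=C_j(t)e^{-U_j(t)}=\sum_kN_{jk}e^{U_j(t)-U_k(t-\chi_{kj})},$$
and consequently
$$e^{L_j(t)}=\mu_j(t)e^{W_j(t)-U_j(t)}=\sum_kN_{jk}e^{W_j(t)-U_k(t-\chi_{kj})}\qquad(t\ge1). \tag{11}$$

The first identity in (10) gives $\alpha(2U_k-W_k)=U_k$, so $\alpha L_k=\alpha\log C_k-U_k$. Apply convexity of log-sum-exp to $\alpha\log C_k$, and use $1-\chi_{jk}=\chi_{kj}$ for $j\ne k$. This gives
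$$\sum_jN_{jk}e^{W_j(t+\chi_{kj})-U_k(t)}\le e^{(\alpha L_k)(t)}. \tag{12}$$

**Summing over time.** Define
$$Z(t)=\frac1{\varphi(w)}\sum_je^{L_j(t)-3Rb_t}.$$
For $t<0$ we have $L_j(t)=\log c_j(w)$, so $Z(t)=1$. Also $W_j(0)=0$ and $L_j(0)\le\log c_j(w)+3R$, so $Z(0)\le1$.

The $(j,k)$ term of (11) at time $t$ is the $(j,k)$ term of (12) at time $t'=t-\chi_{kj}$, and $b_t\ge b_{t'+1}=(\alpha b)(t')$. Therefore
$$\sum_{t=1}^TZ(t)\le\frac1{\varphi(w)}\sum_{t'=0}^T\sum_ke^{(\alpha(L_k-3Rb))(t')}\le\sum_{t'=0}^T(\alpha Z)(t'),$$
where the last step is Jensen's inequality. The right side equals
$$\sum_{t=0}^T(1-b_{T+1-t})Z(t)+\sum_{s=1}^{T+1}b_s.$$
Let $\beta=\sum_{s=1}^Tb_s\ge\sqrt T/2$. Rearranging and using $Z(0)\le1$ gives
$$\sum_{t=1}^Tb_{T+1-t}Z(t)\le1+\beta\le3\beta.$$
The weights $p_t=b_{T+1-t}/\beta$, $1\le t\le T$, sum to one. By the third identity in (10), $\sum_tp_tb_t\le1/\beta$. Concavity of the logarithm and (11) now give
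$$\sum_{t=1}^Tp_t\log\sum_j\mu_j(t)e^{W_j(t)-U_j(t)}\le\Phi(w)+\log3+\frac{6R}{\sqrt T}. \tag{13}$$

**Reflection.** Replacing $(A,u^0,w)$ by $(A^\top,-u^0,-w)$ negates all iterates. It preserves $\mu$, $R$ and $\Phi(w)$, and it negates $U$ and $W$. So (13) also holds with the exponent $U_j(t)-W_j(t)$. Averaging the two versions and applying Cauchy–Schwarz shows that $\sum_tp_t\log\sum_j\mu_j(t)$ is at most the right side of (13).

Finally, an entry takes its last value in a cycle when its later endpoint is updated. Hence $\varphi(u^T)\le\varphi(u^t)\le2\sum_j\mu_j(t)$ for $1\le t\le T$, and the claim follows. ∎

*Proof of Theorem 3.* The first two upper bounds are Fact 1(i). For the third, put $\Lambda=d\log\kappa$. If $\epsilon\Lambda\le1$, then $\Lambda/\epsilon\le\Lambda^{2/3}\epsilon^{-4/3}$ and we are done.

Otherwise let $T=\lceil\Lambda^{2/3}\epsilon^{-4/3}\rceil\ge\epsilon^{-2}$. By Lemma 1, $\Phi$ has a minimizer $w$ with $\|w\|_\infty\le\Lambda/2$. Proposition 3 gives $\Phi(u^T)-\Phi_*\le3\Lambda/\sqrt T+2$. By Fact 1(ii), the number of remaining cycles is $O(\epsilon^{-2}(1+\Lambda/\sqrt T))=O(T)$. The lower bound is proved in Appendix A. ∎

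## 5 Conclusion

At constant accuracy, a shrinking cap reduces the bound on the number of Osborne cycles from $O(\log\kappa)$ to $O(\log\log\kappa)$, and a warm start reduces it to $O(\log\log n)$. At constant diameter, the unmodified algorithm needs $\Theta(\log^{2/3}\kappa)$ cycles in the worst case. These results count exact operations, and we have not analyzed finite precision. We leave open whether $O(m)$ operations suffice at constant accuracy.

## References

1. J. M. Altschuler and P. A. Parrilo. Near-linear convergence of the Random Osborne algorithm for matrix balancing. *Math. Program.*, 2023.
2. X. Cai, J. M. Altschuler and J. Diakonikolas. Near-linear runtime for a classical matrix preconditioning algorithm. arXiv:2503.16312, 2025.
3. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
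4. M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017.
5. D. Dadush and A. Ramachandran. Strongly polynomial frame scaling to high precision. arXiv:2402.04799, 2024.
6. I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
7. A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.*, 1990.
8. R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Math.*, 1978.
9. T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 1986.
10. N. Linial, A. Samorodnitsky and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 2000.
11. E. E. Osborne. On pre-conditioning of matrices. *J. ACM*, 1960.
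12. B. N. Parlett and C. Reinsch. Balancing a matrix for calculation of eigenvalues and eigenvectors. *Numer. Math.*, 1969.
13. R. Ostrovsky, Y. Rabani and A. Yousefi. Matrix balancing in $L_p$ norms: bounding the convergence rate of Osborne's iteration. *SODA*, 2017.
14. R. Ostrovsky, Y. Rabani and A. Yousefi. Strictly balancing matrices in polynomial time using Osborne's iteration. *ICALP*, 2018.
15. Y. Peres, O. Schramm, S. Sheffield and D. B. Wilson. Tug-of-war and the infinity Laplacian. *J. Amer. Math. Soc.*, 2009.
16. L. J. Schulman and A. Sinclair. Analysis of a classical matrix preconditioning algorithm. *J. ACM*, 2017.

## A Lower Bound for the Original Algorithm

We solve the dynamics exactly on a directed ring, then add negligible entries to make the diameter one.

Let $n$ be the largest multiple of $4$ with $16\epsilon^2n^3\le L$. Since $L\ge128/\epsilon$ and $\epsilon\le1/12$, we have $n\ge1/\epsilon\ge12$ and $n=\Theta((L/\epsilon^2)^{1/3})$. Set
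$$a=8\epsilon^2n^2\ge8,\qquad\theta=2\pi/n,\qquad T=\lfloor n^2/80\rfloor.$$
We construct a matrix with $\eta(u^t)>\epsilon$ for all $0\le t\le T$.

**The ring.** Let $\bar A$ have edges $(j,j+1)$ for $j\in\mathbb Z_n$. For even $j$, give both edges incident to $j$ the value $e^{a\cos(\theta j)}$. Number the rows and columns so that all odd residues are updated before all even ones.

An update replaces the logarithms of the two incident entries by their mean. Because
$$\tfrac12\big(\cos(\theta(j-1))+\cos(\theta(j+1))\big)=\cos\theta\cos(\theta j),$$
the matrix after $t$ cycles has the original form with $a$ replaced by $a_t=a\cos^{2t}\theta$. For $t\le T$, we have $a_t\ge a(1-t\theta^2)\ge a/2$.

The numerator of $\eta$ is the total variation of $e^{a_t\cos(\theta j)}$ around the even residues. It equals $2(e^{a_t}-e^{-a_t})\ge e^{a_t}$. Since $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$, the denominator is at most
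$$2e^{a_t}\sum_{l\in\mathbb Z}e^{-32a_tl^2/n^2}\le e^{a_t}\Big(2+n\sqrt{\frac\pi{8a_t}}\Big)\le\frac{e^{a_t}}{2\epsilon}.$$
So the ring has imbalance at least $2\epsilon$ for all $t\le T$.

**Making the diameter one.** Obtain $A$ by replacing every off-diagonal zero of $\bar A$ with $e^{-an}$. Then $d=1$ and
$$\log\kappa\le2\log n+a+an\le2an\le L.$$
Let $\bar u$ and $u$ be the iterates for $\bar A$ and $A$ after equally many updates, within the first $T$ cycles. Each step on the ring has size at most $a\theta$, so $\|\bar u\|_\infty\le Ta\theta\le an/12$. When scaled by $\bar u$, the ring entries are at least $e^{-a}$ and the added entries are at most $e^{-5an/6}$. The added entries thus increase each row or column sum at $\bar u$ by a factor of at most $1+\delta$, where
$$\delta=ne^{a-5an/6}\le ne^{-6n}.$$

The update targets for $A$ and $\bar A$ at $\bar u$ therefore differ by at most $\delta$. By (2), each update increases $\|u-\bar u\|_\infty$ by at most $\delta$. Corresponding row and column sums in the two runs are thus within a factor $e^{\pm\xi}$ of each other, where
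$$\xi=(2nT+1)\delta\le n^4e^{-6n}\le\epsilon/10.$$
It follows that
$$\eta(u^t)\ge e^{-\xi}\big(2\epsilon-2(e^\xi-1)\big)>\epsilon\qquad(0\le t\le T).$$
The algorithm therefore needs at least $T+1\ge n^2/80=\Omega(L^{2/3}\epsilon^{-4/3})$ cycles. ∎
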